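# Minimax Learning of Gaussian Processes With Nonlocal Precision Operators Via Multiscale Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent realizations are needed to learn the covariance matrix of a Gaussian process at $N$ scattered sites in a $d$-dimensional domain. The precision operator has any real order $2s>d$. It may be nonlocal, with a merely measurable kernel. Earlier guarantees for such ill-conditioned matrices rest on exponential screening, which is proved for local operators of integer order. We determine the sample complexity up to constants for two losses. If the operator maps polynomials of degree at most $s$ to bounded functions, then $\varepsilon^{-2}(\log N+\min\{N,\varepsilon^{-d/s}\})$ samples are necessary and sufficient to learn the variances of all linear functionals within a factor $1\pm\varepsilon$. Without that condition the answer is $N/\varepsilon^2$, even for local operators. Learning within total variation distance $\varepsilon$ takes $\min\{N^2/\varepsilon^2,(N/\varepsilon^2)^{1+d/(4s+d)}\}$ samples, with or without the condition. The new upper bounds are attained by one small regression per site.

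## I. Introduction

Gaussian processes serve as priors in regression, optimization and spatial prediction [1]. When several realizations are available, as in ensemble simulation, one may learn the prior from them without choosing a parametric kernel [2]. We then observe i.i.d. vectors $u^1,\dots,u^n\sim\mathcal N(0,\Sigma)$, the values of the process at $N$ sites. Two standard affine-invariant losses for an estimate $\hat\Sigma$ are

$$\mathrm{Rel}(\hat\Sigma,\Sigma)=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|,\qquad \mathrm{KL}(\Sigma\|\hat\Sigma)=\tfrac12\big[\mathrm{tr}(\hat\Sigma^{-1}\Sigma)-N-\log\det(\hat\Sigma^{-1}\Sigma)\big].$$

The first controls all linear prediction problems at once. The second controls total variation distance. Without structure, the sample covariance is optimal: it needs order $N/\varepsilon^2$ samples for relative error $\varepsilon$, and order $N^2/\varepsilon^2$ for total variation error $\varepsilon$ [3], [4].

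For processes of finite smoothness, the condition number of $\Sigma$ grows polynomially in $N$. The useful structure is the *screening effect*: given the values near a site, distant values carry little further information about it. Screening is exponentially strong when the precision operator is a differential operator. Many common models are not of this type. In the plane, the Matérn kernels of smoothness $1/2$, $3/2$ and $5/2$ all have nonlocal precision operators.

In this paper we find the sample complexity of learning when locality is dropped.

### A. Related Work

Approximating a joint density by conditionals on small sets goes back to Vecchia [5]. Stein, Chi and Welty [6] applied it to contrasts and found that including some distant sites helps. The maximin ordering is studied in [7], [8]. Exponential screening and the resulting approximation bounds are proved in [8]–[10] for local operators with zero boundary conditions. It is noted in [9, Sec. 3.3.3] that this theory covers only integer $s$. These papers take the covariance to be known or parametric.

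The closest work is by Chen and Sanz-Alonso [11]. For local operators, they estimate the precision matrix and its Cholesky factor from polylogarithmically many samples. They divide the operator norm of the error by that of the target. For an ill-conditioned matrix, this loss is weaker than relative error. Practical estimators based on sparse precision matrices or Cholesky factors appear in [2], [12], [13].

Polynomial off-diagonal decay is treated in the theory of bandable precision matrices and Cholesky factors [14]–[16], which assumes a bounded condition number. Covariances of fractional order are estimated in [17], for pseudodifferential operators and in the $L^2$ operator norm. We know of no earlier minimax result, in either of our losses, for nonlocal precision operators with rough kernels.

### B. Our Contributions

We replace locality by a size bound on the kernel of the precision operator, and prove matching upper and lower bounds for both losses (Theorems 1–3). At fixed relative accuracy, $O(\log N)$ samples suffice. This requires a condition on polynomials, and Theorem 4 shows that without it no estimator improves on the rate of the sample covariance.

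Several ingredients are adapted from elsewhere. Scale-dependent cutoff radii are familiar from wavelet matrix compression [18]. Lemma 2 collects classical facts on polynomial approximation [19], [20]. Lemma 3 is in the spirit of Jaffard's theorem [21], and Lemma 4 is a Whitney-type extension [22]. Our condition on polynomials is analogous to the hypothesis of the $T(1)$ theorem [23]. The stochastic error is bounded using an inequality of Bandeira and van Handel [24].

### C. Notation

We write $B(x,r)$ for a closed ball, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For $f\in H^s=H^s(\mathbb R^d)$, let $|f|_s^2=\int|\xi|^{2s}|\hat f|^2$ and $\|f\|_s^2=\|f\|_{L^2}^2+|f|_s^2$. Put $\nu=s-d/2>0$ and $k=\lfloor s\rfloor+1$. Let $\mathcal P$ be the polynomials of degree at most $s$.

A *scale* is an integer power of two, and sums over $t$ or $r$ run over scales. A set is *$r$-dense* if every point of $\mathbb R^d$ is within distance $r$ of it. Positive constants $c,C$, and those hidden in $\asymp$, depend only on the quantities $d,s,\Omega,\zeta,\delta,\Lambda$ of Sec. II.

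### D. Outline

Sec. II gives the model and Sec. III the estimator. The results are stated in Sec. IV and proved in Appendices A–C.

## II. Gaussian Process Model

### A. Sites and Precision Operator

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $X=\{x_1,\dots,x_N\}\subset\Omega$. Fix $\zeta\in C_c^\infty(\mathbb R^d)$ equal to one near $\overline\Omega$. The precision operator is given by an unknown symmetric bilinear form $\mathcal E$ on $H^s$. We use the following assumptions.

- **(A1)** With $h=\sup_{x\in\Omega}\mathrm{dist}(x,X\cup\Omega^c)$, each site is at distance at least $\delta h$ from the other sites and from $\Omega^c$.
- **(A2)** $\Lambda^{-1}\|f\|_s^2\le\mathcal E(f,f)\le\Lambda\|f\|_s^2$ for all $f\in H^s$.
- **(A3)** If $f,g\in H^s$ have disjoint compact supports, then
$$|\mathcal E(f,g)|\le\Lambda\iint\frac{|f(x)||g(y)|}{|x-y|^{d+2s}}\,dx\,dy.$$
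- **(A4)** $|\mathcal E(\zeta x^\alpha,g)|\le\Lambda\|g\|_{L^1}$ whenever $|\alpha|\le s$ and $g\in H^s$ vanishes on $\Omega^c$.

Volume comparison and (A1) give $N\asymp h^{-d}$.

Let $\mathcal H=\{f\in H^s:f=0\text{ on }\Omega^c\}$, with norm $\|f\|_{\mathcal E}=\mathcal E(f,f)^{1/2}$. Our process is the centered Gaussian process with this reproducing kernel Hilbert space. Its covariance matrix on $X$ is $\Sigma$, and $\Theta=\Sigma^{-1}$. A vector $w\in\mathbb R^N$ acts on functions by $w(f)=\sum_jw_jf(x_j)$. By the reproducing property,

$$\|w\|_*^2:=w^\top\Sigma w=\sup_{v\in\mathcal H,\ \|v\|_{\mathcal E}\le1}w(v)^2,\qquad y^\top\Theta y=\min_{v\in\mathcal H,\ v|_X=y}\|v\|_{\mathcal E}^2.\tag{1}$$

### B. Examples

*1) Matérn models.* The form $\mathcal E_0(f,g)=\int(1+|\xi|^2)^s\hat f\,\overline{\hat g}$ satisfies (A2). Its kernel is $O(|x-y|^{-d-2s})$ off the diagonal [25, Sec. VI.4], which gives (A3). Since $(1-\Delta)^s(\zeta x^\alpha)$ is bounded, (A4) holds. The process is the Matérn process of smoothness $\nu$, conditioned to vanish outside $\Omega$.

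*2) Rough nonlocal models.* Let $D_zf=f(\cdot+z)-f$. For any measurable $a$ bounded between two positive constants, set

$$\mathcal E(f,g)=\int fg+\iint D_z^kf(x)\,D_z^kg(x)\,\frac{a(x,z)}{|z|^{d+2s}}\,dx\,dz.$$

Plancherel's theorem gives (A2), and expanding the differences gives (A3). In (A4), small $z$ contribute nothing because $D_z^k$ annihilates $\mathcal P$. The other $z$ contribute $O(\|g\|_{L^1})$.

### C. Discussion of the Assumptions

Assumptions (A1), (A2) and the zero exterior condition correspond to the setting of [9], with $s$ now real. Locality would require the left side of (A3) to vanish. Assumption (A4) excludes very rough lower-order terms. The second example shows that it permits rough coefficients of top order.

## III. Multiscale Regression

### A. Ordering and Conditioning Sets

Number the sites in maximin order. That is, $x_i$ maximizes the distance to $\Omega^c\cup\{x_1,\dots,x_{i-1}\}$ over $X$. Call this distance $\ell_i$; it is nonincreasing in $i$. Let $t_i$ be the scale with $t_i/2\le\ell_i<t_i$, and put $X_t=\{x_j:t_j\ge t\}$. Points of $X_t$ are at distance at least $t/2$ from each other and from $\Omega^c$.

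Let $R$ be the scale in $[n^{1/(2s+d)},2n^{1/(2s+d)})$. For $\theta\in\{1/3,1/2\}$ define

$$S_i=\big\{j<i:\ |x_j-x_i|\le\min\{Rt_i,\ (Rt_i)^{1-\theta}t_j^\theta\}\big\}.\tag{2}$$

Thus $S_i$ contains all nearby predecessors, and progressively coarser ones farther away.

### B. The Estimator

Let $\mathcal A_i$ consist of the vectors $w$ supported on $S_i\cup\{i\}$ with $w_i=1$. We use two versions.

- *Unconstrained:* take $\theta=1/2$.
- *Constrained:* take $\theta=1/3$. If $B(x_i,Rt_i)\subset\Omega$, restrict $\mathcal A_i$ further by requiring $w(p)=0$ for all $p\in\mathcal P$.

Let $W_i=\mathcal A_i-\mathcal A_i$ and $m_i=\dim W_i$. The estimator is

$$\hat w_i=\arg\min_{w\in\mathcal A_i}\sum_{l=1}^n(w^\top u^l)^2,\qquad \hat\sigma_i^2=\frac{\sum_l(\hat w_i^\top u^l)^2}{n-m_i},\qquad \hat\Sigma^{-1}=\sum_{i=1}^N\frac{\hat w_i\hat w_i^\top}{\hat\sigma_i^2}.$$

### C. Computational Complexity

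For $1\le t<R$, at most $C(R/t)^{(1-\theta)d}$ members of $S_i$ have $t_j=tt_i$. At most $C$ have $t_j\ge Rt_i$. Hence

$$m_i\le|S_i|\le CR^{(1-\theta)d}\le Cn^{1/3}.\tag{3}$$

Given the sets $S_i$, the regressions take $O(Nn^{5/3})$ arithmetic operations and can run in parallel.

## IV. Theoretical Analysis

We first compare the population regressions with the exact Cholesky factor of $\Theta$ (Lemma 1). Theorems 1 and 2 add the sampling error. Theorems 3 and 4 give the lower bounds.

Apply Gram–Schmidt to the coordinate vectors, using the inner product of $\|\cdot\|_*$. This gives vectors $\mu_1,\dots,\mu_N$, the columns of an upper triangular matrix $U$ with $\Theta=UU^\top$. Let $\mu_i'$ be the element of $U_{ii}\mathcal A_i$ of least norm $\|\cdot\|_*$, and let $U'$ have columns $\mu_i'$.

***Lemma 1.*** Assume (A1)–(A3) and $R\ge C$. Every $\mathcal A_i$ is nonempty, and the following hold.

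(a) In the unconstrained version, $\|\mu_i'-\mu_i\|_*\le CR^{-s-d/4}$.

(b) In the constrained version, under (A4), $\|\mu_i'-\mu_i\|_*\le CR^{-s-d/2}$ and $\|\Sigma^{1/2}(U'-U)\|\le CR^{-s}$.

(c) In the constrained version, there is a finite family $\mathcal D$ of vectors, with subfamilies $\mathcal D_i$, such that for all $v\in\mathcal H$ and $w\in W_i$,

$$\sum_{\lambda\in\mathcal D}\lambda(v)^2\le C\|v\|_{\mathcal E}^2,\qquad w(v)^2\le C\|w\|_*^2\sum_{\lambda\in\mathcal D_i}\lambda(v)^2.\tag{4}$$

Each $\mathcal D_i$ has at most $CR^d$ members. Each member of $\mathcal D$ lies in at most $CR^d$ of the $\mathcal D_i$. $\bullet$

***Theorem 1 (Relative Error).*** Assume (A1)–(A4). Let $y\ge1$ and $n\ge C(\log N+y)$. With probability at least $1-e^{-y}$, the constrained estimator satisfies

$$\mathrm{Rel}(\hat\Sigma,\Sigma)\le C\Big(n^{-s/(2s+d)}+\sqrt{(\log N+y)/n}\Big).\quad\bullet$$

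***Theorem 2 (KL Error).*** Assume (A1)–(A3) and $n\ge C$. The unconstrained estimator satisfies

$$\mathbb E\,\mathrm{KL}(\Sigma\|\hat\Sigma)\le CNn^{-(4s+d)/(4s+2d)}.\quad\bullet$$

*Remark 1 (Prediction).* Suppose $\mathrm{Rel}(\hat\Sigma,\Sigma)\le\varepsilon<1$. The mean squared error of a linear predictor has the form $w^\top\Sigma w$, plus a known term if there is independent noise of known variance. So Gaussian process regression with $\hat\Sigma$ on a new realization is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal. This holds simultaneously for all observed subsets of $X$, all linear targets and all noise levels. We also get $\|\hat\Sigma^{-1}-\Theta\|/\|\Theta\|\le\varepsilon/(1-\varepsilon)$, which bounds the precision loss of [11]. $\square$

In the remaining results, $X$ is *any* set satisfying (A1), and $\Lambda$ and $N$ exceed suitable constants.

***Theorem 3 (Lower Bounds).*** For every $n\ge1$ and every estimator, each of the following holds with probability at least $1/2$ under some form satisfying (A2)–(A4):

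$$\mathrm{Rel}(\hat\Sigma,\Sigma)^2\ge c\min\Big\{1,\ \frac{\log N+\min\{N,n^{d/(2s+d)}\}}{n}\Big\},\tag{5}$$

$$\mathrm{KL}(\Sigma\|\hat\Sigma)\ge c\,\psi_n,\qquad\psi_n:=\frac Nn\min\{N,n^{d/(4s+2d)}\}.\tag{6}$$

In the same sense, every estimator of the distribution, Gaussian or not, has total variation error at least $c\min\{1,\sqrt{\psi_n}\}$. $\bullet$

***Theorem 4 (Role of (A4)).*** For every $n\ge1$ and every estimator, there is a form satisfying (A2) and (A3) under which $\mathrm{Rel}(\hat\Sigma,\Sigma)\ge c\min\{1,\sqrt{N/n}\}$ with probability at least $1/2$. For integer $s$, the form can be chosen local. $\bullet$

***Corollary 1 (Sample Complexity).*** For $\varepsilon\le c$, the number of samples needed to reach error $\varepsilon$ with probability $2/3$ has the following order.

| Loss | Assumptions | Sample complexity |
|---|---|---|
| Relative error | (A1)–(A4) | $\varepsilon^{-2}\big(\log N+\min\{N,\varepsilon^{-d/s}\}\big)$ |
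| Relative error | (A1)–(A3) | $N/\varepsilon^2$ |
| Total variation | either set | $\min\{N^2/\varepsilon^2,\ (N/\varepsilon^2)^{1+d/(4s+d)}\}$ |

*Proof.* The lower bounds follow from Theorems 3 and 4. For the upper bounds, use Theorem 1, or Theorem 2 with the Markov and Pinsker inequalities, or the sample covariance when it needs fewer samples. $\blacksquare$

*Remark 2.* Take $d=2$ and $s=3/2$, the order of the exponential kernel. For large $N$, the first and third rows become $\varepsilon^{-2}\log N+\varepsilon^{-10/3}$ and $(N/\varepsilon^2)^{5/4}$. $\square$

*Remark 3 (Why the Constraints Matter).* Each unconstrained regression makes a small error along the smoothest modes of the process, and the errors of all $N$ regressions accumulate there. Smooth modes are locally close to polynomials, so the constraints remove this accumulation, as (4) shows. Assumption (A4) makes the resulting bias small. $\square$

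## V. Conclusion

We determined the sample complexity of learning Gaussian processes with rough, nonlocal precision operators, in relative error and in total variation. Under (A4), relative accuracy has a logarithmic cost in the number of sites, plus a term $\varepsilon^{-2-d/s}$ that does not grow with $N$.

The analysis assumes quasi-uniform sites, noiseless training realizations, a zero exterior condition and known $s$. We have not addressed the removal of these assumptions. We also do not know whether one version of the estimator is optimal for both losses.

## Appendix A: Proof of Lemma 1

### A. Local Polynomial Fits

Put $b=1+1/\delta$. For $t\ge t_N$, every site is within $t$ of $X_{2t}\cup\Omega^c$, and $h\le t/\delta$. Thus $X_{2t}\cup\Omega^c$ is $bt$-dense.

Choose a constant $K\ge8\sqrt d$ such that, for every $bt$-dense set $Z$ and every ball $B$ of radius $Kt/2$,

$$\sup_B|p|\le2\sup_{Z\cap B}|p|\qquad(p\in\mathcal P).\tag{7}$$

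Any large $K$ works. Indeed, $\sup_B|\nabla p|\le C_{d,s}(Kt)^{-1}\sup_B|p|$, and each point of $B$ is within $2bt$ of $Z\cap B$.

A *cell* $Q$ consists of a scale $t$ and a center $z\in t\mathbb Z^d$. Put $B_Q=B(z,Kt)$ and

$$e_Q(f)=t^{-\nu}\inf_{p\in\mathcal P}\ \sup_{B(z,2Kt)}|f-p|.$$

Call $Q$ *interior* if $B_Q\subset\Omega$. For $t\ge t_N$ and a function $v$, let $p_Q\in\mathcal P$ be the least squares fit to $v$ on $X_{2t}\cap B_Q$ if $Q$ is interior. Otherwise let $p_Q=0$. Define

$$\lambda_{Q,j}(v)=t^{-\nu}(v-p_Q)(x_j)\quad(x_j\in X_t\cap B_Q),\qquad \omega_Q^2=\sum_j\lambda_{Q,j}(v)^2.$$

Each cell carries at most $C$ of these functionals.

***Lemma 2.***

(a) $\sum_Qe_Q(f)^2\le C|f|_s^2$ for all $f\in H^s$.

(b) If $f\in H^s$ vanishes on a $bt$-dense set, then $\|f\|_{L^2}\le Ct^s|f|_s$.

(c) If $v\in\mathcal H$ and $Q$ has scale $t\ge t_N$, then $\sup_{B_Q}|v-p_Q|\le Ct^\nu e_Q(v)$. In particular $\omega_Q\le Ce_Q(v)$.

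(d) For finitely many $F_t\in H^k$,
$$\Big|\sum_tF_t\Big|_s^2\le C\sum_tt^{-2s}\big(\|F_t\|_{L^2}^2+t^{2k}\|\nabla^kF_t\|_{L^2}^2\big).\quad\bullet$$

*Proof.* (a) Write $f=\sum_rf_r$, where $f_r$ has frequencies $1/(2r)<|\xi|\le1/r$. Let $g$ be $f_r$ or one of its derivatives. Sobolev embedding on cubes of side $\min\{t,r\}$ gives

$$\sum_{z\in t\mathbb Z^d}\sup_{B(z,2Kt)}|g|^2\le C\min\{t,r\}^{-d}\|g\|_{L^2}^2.$$

Approximate $f_r$ by zero if $r\le t$, and by a Taylor polynomial if $r>t$. The $\ell^2$ norm of $e_Q(f_r)$ over cells of scale $t$ is then at most $C\min\{(r/t)^\nu,(t/r)^{k-s}\}|f_r|_s$. Young's convolution inequality over the scales proves (a).

(b) By (7), $|f|\le Ct^\nu e_Q(f)$ on $B(z,Kt/2)$. Square, integrate and use (a).

(c) For interior $Q$, the fit reproduces $\mathcal P$, and by (7) it is bounded in the supremum norm on $B_Q$. Otherwise, since $\Omega$ is Lipschitz, $B(z,2Kt)$ contains a ball of radius $ct$ on which $v=0$. Then $\sup|p|\le C\sup|v-p|$ on $B(z,2Kt)$ for every $p\in\mathcal P$. The claim follows in both cases.

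(d) Apply Cauchy–Schwarz to $\sum_t\hat F_t(\xi)$, using $\sum_t(t|\xi|)^{2s}/(1+(t|\xi|)^{2k})\le C$. $\blacksquare$

Since $\Omega$ is bounded, (b) gives $\|v\|_{\mathcal E}\asymp|v|_s$ on $\mathcal H$.

Now let $t\ge t_N$, and let $Q,Q'$ have scales in $\{t,2t\}$ and centers within $Kt/2$. Then, for $z$ the center of either cell and all $x$,

$$|\partial^\alpha(p_Q-p_{Q'})(x)|\le Ct^{\nu-|\alpha|}(1+|x-z|/t)^s(\omega_Q+\omega_{Q'}).\tag{8}$$

If neither cell is interior, both polynomials vanish. If one is interior, with center $z$, then $B(z,Kt/2)\subset\Omega\cap B_Q\cap B_{Q'}$. In that case (7), with $Z=X_{2t}\cup\Omega^c$, gives (8).

### B. Decay of the Cholesky Columns

Fix $i$ and put $\tau=t_i$. In this subsection and the next, we replace each function $f$ by $\tau^{-\nu}f(x_i+\tau\,\cdot)$ and transport $\mathcal E$ and all functionals accordingly. The multiplier $\zeta$ becomes $\zeta(x_i+\tau\,\cdot)$. Thus $x_i=0$ and $t_i=1$.

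This change preserves $|f|_s$, $e_Q$, $\omega_Q$ and (A3). Since $\tau\le C$, we still have $c|f|_s^2\le\mathcal E(f,f)\le C\|f\|_s^2$.

Fix two smooth functions. The first is $\varphi\ge0$, supported in $[-1,1]^d$, whose translates $\varphi_q=\varphi(\cdot-q)$, $q\in\mathbb Z^d$, sum to one. The second is $\beta$, supported in $B(0,1/4)$, with $\beta(0)=1$.

Let $\phi\in\mathcal H$ represent $\mu_i$, so that $\mu_i(v)=\mathcal E(\phi,v)$ on $\mathcal H$. Then $\|\phi\|_{\mathcal E}=1$. By orthogonality, $\phi$ vanishes on the $b$-dense set $Z=\Omega^c\cup\{x_j:j<i\}$.

***Lemma 3.*** We have $\|\phi\|_{L^1}\le C$. There are numbers $\gamma_q$ such that $|\mathcal E(\phi,g)|\le\gamma_q\|g\|_s$ for all $g\in H^s$ supported in $q+[-1,1]^d$, and for all $r\ge0$,

$$\sum_{|q|\ge r}\gamma_q^2+\sum_{j:|x_j|\ge r}U_{ji}^2\le C(1+r)^{-4s-d}.\quad\bullet\tag{9}$$

*Proof.* Let $\kappa(q)=(1+|q|)^{-d-2s}$. If $f,g$ are supported in the cubes around $q,q'$, then

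$$|\mathcal E(f,g)|\le C\kappa(q-q')\|f\|_s\|g\|_s.\tag{10}$$

This follows from boundedness of $\mathcal E$ for nearby cubes, and from (A3) for distant ones. Also $\sum_q\|\varphi_qf\|_s^2\le C\|f\|_s^2$, by interpolation between $L^2$ and $H^k$.

Put $a_q=\|\varphi_q\phi\|_s$ and $A(r)^2=\sum_{|q|\ge r}a_q^2$. Lemma 2(b) gives $A(0)\le C$. For $r\ge\sqrt d$ define

$$\chi_q=\min\{1,(|q|/r-1)_+\},\qquad\chi=\sum_q\chi_q\varphi_q,\qquad f=\chi\phi,\qquad a_q'=\|\varphi_qf\|_s.$$

The function $\chi f\in\mathcal H$ vanishes at $x_1,\dots,x_i$, so $\mathcal E(\phi,\chi f)=0$. Since $f$ vanishes on $Z$, Lemma 2(b) and (10) give

$$c|a'|^2\le\mathcal E(f,f)=\mathcal E(\chi\phi,f)-\mathcal E(\phi,\chi f)\le C\sum_{q,q'}|\chi_q-\chi_{q'}|\,\kappa(q-q')\,a_qa'_{q'}.$$

For $|q|\ge r/2$, use $|\chi_q-\chi_{q'}|\le|q-q'|/r$ and $\sum_q|q|\kappa(q)<\infty$, which holds because $2s>1$. For $|q|<r/2$, only $|q'|>r$ contributes, and we use Cauchy–Schwarz in $q'$. Since $a_q'=a_q$ for $|q|\ge4r$, we obtain

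$$A(4r)\le\frac CrA(r/2)+Cr^{-2s-d/2}\sum_{|q|<r/2}a_q.\tag{11}$$

If the last term is at most $Cr^{-\sigma}$, then $\sup_rr^\sigma A(r)\le C$. Indeed, this supremum is finite because $\phi$ has compact support. After multiplication by $(4r)^\sigma$, the first term of (11) is at most half the supremum once $r$ exceeds a constant.

Cauchy–Schwarz lets us take $\sigma=2s$. As $2s>d/2$, summing over dyadic shells gives $\sum_qa_q\le C$, and hence $\|\phi\|_{L^1}\le C$. Returning to (11), we may now take $\sigma=2s+d/2$.

By (10), we can set $\gamma=C\,\kappa*a$. Its $\ell^2$ norm over $|q|\ge r$ is at most

$$CA(r/2)+C(1+r)^{-2s-d/2}\sum_qa_q.$$

Finally, $U_{ji}=\mathcal E(\phi,\beta(\cdot-x_j))$ for $j\le i$, and these sites are $1/2$-separated. This proves (9). $\blacksquare$

By Cauchy–Schwarz, the $\ell^1$ mass of either sequence in (9) on a shell of radius comparable to $r\ge1$ is at most $Cr^{-2s}$.

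### C. A Multiscale Extension

Let $r_t=\max\{t,R^{1-\theta}t^\theta\}$. Let $\mathcal Q_{i,t}$ be the cells of scale $t$ centered in $B(0,Kr_t)$, and put

$$E_{i,t}^2=\sum_{Q\in\mathcal Q_{i,t}}e_Q(v)^2,\qquad\mathcal B_i(v)=\sum_{t\ge1}t^s\,r_t^{-2s-d/2}\,E_{i,t}.$$

For a cell $Q$ of scale $t$ and center $z$, write $\varphi_Q=\varphi((\cdot-z)/t)$. For $t\ge1$ define

$$\tilde V_t=\sum_{Q\text{ of scale }t}\varphi_Qp_Q,\qquad V_t=\tilde V_t+\sum_{j\le i,\ x_j\in X_t}(v-\tilde V_t)(x_j)\,\beta\Big(\frac{\cdot-x_j}t\Big).$$

Then $V_t\in\mathcal H$, and $V_t(x_j)=v(x_j)$ whenever $j\le i$ and $t_j\ge t$.

Let $Q_t$ be a cell of scale $t$ with center nearest to $0$, and put $p=p_{Q_R}$. Fix a smooth $\eta$ with values in $[0,1]$, equal to one on $B(0,1)$ and supported in $B(0,2)$. Put $\eta_t=\eta(\cdot/r_t)$ for $t\ge1$, and $\eta_{1/2}=0$. Define

$$F=\sum_{1\le t<R}\eta_t(V_t-V_{2t})+\eta_R(V_R-p).\tag{12}$$

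Both $F$ and $p$ are linear in $v|_X$. Summation by parts gives

$$v-F-p=\sum_{1\le t\le R}(\eta_t-\eta_{t/2})(v-V_t)+(1-\eta_R)(v-p).\tag{13}$$

***Lemma 4.*** For any scale $R\ge1$ and any $v\in\mathcal H$:

(a) $F+p=v$ at the sites indexed by $S_i\cup\{i\}$. If $B(0,R)\not\subset\Omega$, then $p=0$.

(b) $F\in\mathcal H$ and $\|F\|_{\mathcal E}^2\le C\sum_{1\le t\le R}\sum_{Q\in\mathcal Q_{i,t}}\omega_Q^2$.

(c) $|\mu_i(v-F-p)|\le C\mathcal B_i(v)$.

(d) Under (A4), $|\mu_i(p)|\le C\mathcal B_i(v)$. $\bullet$

*Proof.* (a) Evaluate (13) at such a site $x_j$. The terms with $t\le t_j$ vanish by interpolation. In the remaining terms the cutoff factor vanishes, by (2). The second claim follows from $B(0,2R)\subset B_{Q_R}$.

(b) The same inclusion gives $\eta_Rp\in\mathcal H$, so $F\in\mathcal H$. We have

$$\tilde V_t-\tilde V_{2t}=\sum_{Q,Q'}\varphi_Q\varphi_{Q'}(p_Q-p_{Q'}),\qquad \tilde V_R-p=\sum_Q\varphi_Q(p_Q-p_{Q_R}).$$

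The coefficients of the bumps in $V_t$ are $t^\nu\sum_Q\varphi_Q(x_j)\lambda_{Q,j}(v)$. Let $F_t$ be the term of (12) containing $\eta_t$. By (8) and $r_t\ge t$,

$$|\partial^\alpha F_t(x)|\le Ct^{\nu-|\alpha|}\sum\omega_Q\qquad(|\alpha|\le k).$$

The sum is over the cells within distance $Ct$ of $x$ that belong to $\mathcal Q_{i,t}$ or, if $t<R$, to $\mathcal Q_{i,2t}$. Apply Lemma 2(d), noting that $2\nu+d=2s$.

(c) The term $t=1$ of (13) vanishes at $x_1,\dots,x_i$. For $t\ge2$, the term is supported where $r_t/2\le|x|\le2r_t$. A ball of radius $Ct$ contains at most $Ct^d$ of these sites. Hence Lemma 2(c) gives

$$\sum_{j\le i,\ |x_j|\le2r_t}(v-V_t)(x_j)^2\le Ct^{2s}E_{i,t}^2.$$

By (9), this term contributes at most $Ct^sr_t^{-2s-d/2}E_{i,t}$.

For the last term of (13), let $r\ge R$ be a scale. Telescope from $p_{Q_R}$ to $p_{Q_{2r}}$ using (8), and apply Lemma 2(c). This gives

$$\sup_{B(0,2r)}\big(|v-p|+|p-p_{Q_{2r}}|\big)\le CM(r),\qquad M(r):=\sum_{R\le t\le2r}(r/t)^st^\nu E_{i,t}.\tag{14}$$

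Summing over shells, the last term contributes at most

$$C\sum_{r\ge R}r^{-2s}M(r)\le C\sum_{t\ge R}t^{-s-d/2}E_{i,t}\le C\mathcal B_i(v).\tag{15}$$

(d) We may assume $Q_R$ is interior. Let $D\ge R$ be the largest scale for which $Q_D$ is interior. Then $B(0,2D)\subset\Omega$, so $\eta_Dp\in\mathcal H$ and $\tau D\le C$. Write

$$\mu_i(p)=\mu_i((1-\eta_D)p)-\mathcal E(\phi,(\zeta-\eta_D)p)+\mathcal E(\phi,\zeta p).$$

The test functions in the first two terms vanish on $B(0,D)$. For $r\ge D$ we have $p_{Q_{2r}}=0$. So by (14), $p$ and its derivatives are at most $CM(r)$ on $B(0,Cr)$. Decompose the second test function using the $\varphi_q$. Lemma 3 then bounds both terms by the sum in (15).

For the third term, apply (A4) in the original coordinates, together with the $L^1$ bound of Lemma 3. Then telescope $p$ up to $p_{Q_{2D}}=0$ using (8):

$$|\mathcal E(\phi,\zeta p)|\le C\sum_{|\alpha|\le s}\tau^{2s-|\alpha|}|\partial^\alpha p(0)|\le C\sum_{|\alpha|\le s}\ \sum_{R\le t\le2D}\tau^{2s-|\alpha|}t^{\nu-|\alpha|}E_{i,t}.$$

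Since $\tau\le C/t$ in this range, the right side is at most $C\sum_{t\ge R}t^{-s-d/2}E_{i,t}$. $\blacksquare$

### D. Completion of the Proof

*A feasible vector.* Fix a scale $K_1\ge(2K+2)^2$. Carry out the construction with $\bar R=R/K_1\ge1$ in place of $R$, obtaining $\bar F$, $\bar p$ and $\bar r_t$.

The value $V_t(x)$ uses only sites $x_j\in X_t$ with $j\le i$, and cell balls, that lie in $B(x,2Kt)$. For $t\le\bar R$ we have $2\bar r_t+2Kt\le r_t\le R$. Hence $\bar F$ and $\bar p$ depend only on the values indexed by $S_i\cup\{i\}$.

If $B(0,R)\subset\Omega$, all cells involved are interior, so $\bar F=0$ for polynomial data. In every case, $v(x_i)$ enters only through the bump at $x_i$ in $V_1$.

Define $\mu_i''(v)=\mu_i(\bar F)$ if polynomial constraints are imposed at $i$, and $\mu_i''(v)=\mu_i(\bar F+\bar p)$ otherwise. The preceding observations show that $\mu_i''\in U_{ii}\mathcal A_i$.

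*Column bounds.* Every $w\in U_{ii}\mathcal A_i$ satisfies $\|w\|_*^2=1+\|w-\mu_i\|_*^2$. By Lemma 2(a), $E_{i,t}\le C\|v\|_{\mathcal E}$. So Lemma 4(c), and Lemma 4(d) when there are constraints, give

$$\|\mu_i'-\mu_i\|_*\le\|\mu_i''-\mu_i\|_*\le C\sum_{t\ge1}t^s\,\bar r_t^{\,-2s-d/2}.$$

For $\theta=1/2$, the terms decrease geometrically from $\bar R^{-s-d/4}$. For $\theta=1/3$, they grow as $t^{\nu/3}$ up to the value $\bar R^{-s-d/2}$, and then decrease geometrically. This proves (a) and the first claim of (b).

*Part (c).* Let $\mathcal D$ consist of all the $\lambda_{Q,j}$. Let $\mathcal D_i$ consist of those with $Q\in\mathcal Q_{i,t}$ for some $1\le t\le R$. The first inequality in (4) follows from Lemma 2(a),(c). For $w\in W_i$, Lemma 4(a) and the constraints give $w(v)=w(F)$. Lemma 4(b) then gives the second inequality.

Each $\mathcal Q_{i,t}$ has at most $C(r_t/t)^d$ cells. For fixed $t$, a given cell lies in $\mathcal Q_{i,t}$ for at most $Cr_t^d$ indices $i$. This is because its scale determines $t_i$, and the sites with that value of $t_i$ are $t_i/2$-separated. Both counts in (c) follow from $\sum_{1\le t\le R}r_t^d\le CR^d$.

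*Operator bound.* Write $F_i,p_i$ for the functions constructed at site $i$. As above, $\mu_i'(v)=\mu_i'(F_i)$. Hence

$$(\mu_i'-\mu_i)(v)=(\mu_i'-\mu_i)(F_i)-\mu_i(v-F_i-p_i)-\mu_i(p_i).$$

The counts just proved give $\sum_i\|F_i\|_{\mathcal E}^2\le CR^d\|v\|_{\mathcal E}^2$ and $\sum_iE_{i,t}^2\le Cr_t^d\|v\|_{\mathcal E}^2$. By Lemma 4 and Minkowski's inequality,

$$\Big(\sum_i(\mu_i'-\mu_i)(v)^2\Big)^{1/2}\le C\Big(R^{-s}+\sum_{t\ge1}t^sr_t^{-2s}\Big)\|v\|_{\mathcal E}\le CR^{-s}\|v\|_{\mathcal E}.$$

The last step uses $\theta=1/3$. By (1), this is the second claim of (b). $\blacksquare$

## Appendix B: Proofs of Theorems 1 and 2

Put $\tilde\mu_i=U_{ii}\hat w_i$, $\tilde\sigma_i=U_{ii}\hat\sigma_i$ and $\rho_i=\|\mu_i'-\mu_i\|_*$. Identify $W_i$ with $\mathbb R^{m_i}$ through a basis orthonormal for $\|\cdot\|_*$. Let $Y_i\in\mathbb R^{n\times m_i}$ hold the values of this basis on the samples. Let $\xi_i,\xi_i'\in\mathbb R^n$ hold the values of $\mu_i$ and $\mu_i'-\mu_i$.

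The space $W_i$ and these two vectors are mutually orthogonal. So $Y_i,\xi_i,\xi_i'$ are independent, with i.i.d. centered Gaussian entries of variances $1,1,\rho_i^2$. With $Y_i^+$ the pseudoinverse, least squares theory gives

$$\tilde\mu_i=\mu_i'-Y_i^+\xi_i-Y_i^+\xi_i',\qquad(n-m_i)\tilde\sigma_i^2\sim(1+\rho_i^2)\chi^2_{n-m_i},\tag{16}$$

and $\tilde\sigma_i$ is independent of $\tilde\mu_i$.

We use the following consequence of [24, Theorem 3.1] and Gaussian concentration. Let a matrix $H$ with $N$ columns have independent standard Gaussian entries on a fixed pattern and zeros elsewhere. If the pattern has at most $M$ entries in each row and column, then for $y\ge1$,

$$\mathbb P\big(\|H\|>C\sqrt{M+\log N+y}\,\big)\le e^{-y}/6.\tag{17}$$

*Proof of Theorem 1.* Let $\epsilon_n=R^{-s}+\sqrt{(R^d+\log N+y)/n}$. By the hypothesis on $n$, we may assume it is below a small constant. Use (3), Lemma 1(b) and standard Gaussian tail bounds [3]. With probability at least $1-e^{-y}/2$, for all $i$,

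$$\|Y_i^+\|\le2/\sqrt n,\qquad|\xi_i'|\le2\rho_i\sqrt n,\qquad|\tilde\sigma_i-1|\le C\epsilon_n.\tag{18}$$

On this event, $Y_i^+\xi_i'\in W_i$ has norm at most $CR^{-s-d/2}$. Lemma 1(c) then gives

$$\sum_i(Y_i^+\xi_i')(v)^2\le CR^{-2s}\|v\|_{\mathcal E}^2\qquad(v\in\mathcal H).\tag{19}$$

It remains to treat the vectors $Y_i^+\xi_i$, which are dependent. Let $\Delta_i=Y_i^+\xi_i$ if $\|Y_i^+\|\le2/\sqrt n$, and $\Delta_i=0$ otherwise.

The data at the first $i-1$ sites determine $Y_i$ and are independent of $\xi_i$. Given these data, $\Delta_i$ is therefore centered Gaussian. By (4), its conditional covariance $J_i$, as a vector in $\mathbb R^N$, satisfies

$$J_i\preceq\bar J_i:=\frac Cn\sum_{\lambda\in\mathcal D_i}\lambda\lambda^\top.$$

Take i.i.d. standard Gaussian vectors $g_i$, independent of the data, and put $\Delta_i'=(\bar J_i-J_i)^{1/2}g_i$. Given the data at the first $i-1$ sites and $g_1,\dots,g_{i-1}$, the vector $\Delta_i+\Delta_i'$ has the fixed law $\mathcal N(0,\bar J_i)$. These vectors are thus independent. The same holds for the vectors $\Delta_i-\Delta_i'$.

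So each of the matrices $\Delta\pm\Delta'$ has the law of $\sqrt{C/n}\,\Phi H$. Here the columns of $\Phi$ are the members of $\mathcal D$, and $H$ is Gaussian on the pattern $\{(\lambda,i):\lambda\in\mathcal D_i\}$. By (4), $\|\Sigma^{1/2}\Phi\|\le C$. Apply (17) with $M=CR^d$ to both matrices and average them. With probability at least $1-e^{-y}/3$,

$$\|\Sigma^{1/2}\Delta\|\le C\epsilon_n.\tag{20}$$

Let $\tilde U$ have columns $\tilde\mu_i$. Lemma 1(b), (16), (19) and (20) give $\|\Sigma^{1/2}(\tilde U-U)\|\le C\epsilon_n$. The matrix $\Sigma^{1/2}U$ is orthogonal, and $\hat\Sigma^{-1}=\tilde U\,\mathrm{diag}(\tilde\sigma_i^{-2})\,\tilde U^\top$. By (18), all eigenvalues of $\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ are within $C\epsilon_n$ of one. Invert this matrix and substitute $R\asymp n^{1/(2s+d)}$. $\blacksquare$

*Proof of Theorem 2.* Since $\tilde U$ and $U$ are triangular with the same diagonal,

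$$2\,\mathrm{KL}(\Sigma\|\hat\Sigma)=\sum_i\big(\|\tilde\mu_i\|_*^2/\tilde\sigma_i^2-1+\log\tilde\sigma_i^2\big).$$

Use (16), the identity $\mathbb E\,\mathrm{tr}(Y_i^\top Y_i)^{-1}=m_i/(n-m_i-1)$, and Jensen's inequality for the logarithm. The expectation of the $i$th term is at most

$$\frac{n-1}{n-m_i-1}\cdot\frac{n-m_i}{n-m_i-2}-1+\log(1+\rho_i^2)\le C\Big(\frac{R^{d/2}}n+R^{-2s-d/2}\Big),$$

by (3) and Lemma 1(a). Both terms have order $n^{-(4s+d)/(4s+2d)}$. $\blacksquare$

## Appendix C: Proofs of Theorems 3 and 4

We use two standard facts [26].

- *Fano's inequality.* Suppose that $J\ge16$ laws each have KL divergence at most $\frac14\log J$ from a common law. Then any test among them errs with probability at least $1/2$ under one of them.
- *The Varshamov–Gilbert bound.* For $D\ge32$, there are at least $2^{D/8}$ vectors in $\{\pm1\}^D$ with pairwise Hamming distances at least $D/8$. We call such a set a *packing*.

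### A. Perturbations of the Matérn Form

Give $\mathcal H$ the inner product $\mathcal E_0$, and let $\Sigma_0,\Theta_0$ be the corresponding matrices. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{f\in\mathcal H:f|_X=0\}$.

Fix a smooth $\psi$, supported in the open unit ball, that is $L^2$-orthogonal to $\mathcal P$ and has $\int\psi^2=1$. Take disjoint balls $B_a=B(z_a,\tau_a)\subset\Omega$. All are *small*, of radius $\tau_0=C_0h$, except possibly one larger ball. Define

$$v_a=\tau_a^\nu\,\psi\Big(\frac{\cdot-z_a}{\tau_a}\Big),\qquad(Lf)_a=\tau_a^{-s-d/2}\int\psi\Big(\frac{x-z_a}{\tau_a}\Big)f(x)\,dx.$$

Then $Lv_a$ is the $a$th coordinate vector. Lemma 2(a),(d) give $|Lf|\le C|f|_s$ and $\|\sum_ay_av_a\|_s\le C|y|$, with constants independent of $C_0$. Also $|Lf|\le\tau_0^{-s}\|f\|_{L^2}$, while Lemma 2(b) gives $\|f-\Pi f\|_{L^2}\le Ch^s\|f\|_s$. So for a large constant $C_0$,

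$$\Big|L\Pi\sum_ay_av_a-y\Big|\le|y|/2\qquad\text{for all }y.\tag{21}$$

For a symmetric matrix $G$, put $\mathcal E_G(f,g)=\mathcal E_0(f,g)+(Lf)^\top G\,Lg$. This form satisfies (A2)–(A4) provided

$$\|G\|\le c,\qquad|G_{aa'}|\le c\,(\tau_a\tau_{a'})^{s+d/2}\,\mathrm{diam}(B_a\cup B_{a'})^{-d-2s}.\tag{22}$$

The first condition gives (A2). The second bounds the added kernel by $|x-y|^{-d-2s}$, which gives (A3). Finally, $L(\zeta x^\alpha)=0$ gives (A4).

Let $\Sigma_G$ be the covariance matrix under $\mathcal E_G$, and put $\Gamma_G=\Sigma_0^{-1/2}\Sigma_G\Sigma_0^{-1/2}$. In a fixed orthonormal basis, $\Gamma_G$ is the compression of $(I+L^*GL)^{-1}$ to the range of $\Pi$. The resolvent identity gives

$$\Gamma_G-\Gamma_{G'}=(L\Pi)^*(I+GLL^*)^{-1}(G'-G)(I+LL^*G')^{-1}L\Pi.$$

By (21), $L\Pi$ has a right inverse of bounded norm. Hence, under (22),

$$\|\Gamma_G-\Gamma_{G'}\|\asymp\|G-G'\|,\qquad\|\Gamma_G-\Gamma_{G'}\|_F\asymp\|G-G'\|_F.\tag{23}$$

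In particular, $\Gamma_G$ is close to $I$, and $\mathrm{KL}(\Sigma_G\|\Sigma_0)\le C\|G\|_F^2$. An estimate with relative error $\varepsilon$ estimates $\Gamma_G$ within $2\varepsilon$ in operator norm.

### B. Proof of Theorem 3

Below, $c_1$ is a sufficiently small constant.

*The logarithmic term in (5).* Take order $N$ small balls. Let $G$ have a single nonzero entry, at any position on the diagonal, equal to $\epsilon=c_1\min\{1,\sqrt{(\log N)/n}\}$. These matrices satisfy (22) and are $\epsilon$-separated in operator norm. The divergence of each $n$-sample law from that of $G=0$ is at most $Cc_1^2\log N$. Fano's inequality and (23) give relative error at least $c\epsilon$.

*The other term in (5).* Choose $M\asymp\min\{N,n^{d/(2s+d)}\}$ with $32\le M\le cN$. Place $M$ small balls, and one ball $B_0$ of radius $M^{1/d}\tau_0$, in a set of diameter $CM^{1/d}\tau_0$.

For $\sigma$ in a packing of $\{\pm1\}^M$, set $G_{0a}=G_{a0}=c_1\sigma_a/\sqrt n$, with all other entries zero. Condition (22) holds because $n^{-1/2}\le CM^{-1/2-s/d}$. The $n$-sample divergences are at most $Cc_1^2M$. The separation in operator norm is at least $cc_1\sqrt{M/n}$. Fano's inequality gives relative error at least $c\sqrt{M/n}$. The larger of the two bounds proves (5).

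*KL and total variation.* Choose $M\asymp\min\{N,n^{d/(4s+2d)}\}$ with $32\le M\le cN$. Take order $N/M$ groups of $M$ small balls, each group of diameter at most $CM^{1/d}\tau_0$.

For distinct $a,a'$ in the same group, set $G_{aa'}=G_{a'a}=\pm c_1/\sqrt n$. All other entries are zero. Let the $D\asymp NM$ signs range over a packing. Condition (22) holds because $n^{-1/2}\le CM^{-1-2s/d}$. The $n$-sample divergences are at most $Cc_1^2D$. By (23), distinct hypotheses satisfy $\|\Gamma_G-\Gamma_{G'}\|_F^2\ge c\psi_n$.

Let $\Sigma_1,\Sigma_2$ be the covariances of two hypotheses. Put $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$ and $T=\frac12\bar\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\bar\Sigma^{-1/2}$. The sum of their divergences from $\hat\Sigma$ is minimized at $\hat\Sigma=\bar\Sigma$. Thus

$$\mathrm{KL}(\Sigma_1\|\hat\Sigma)+\mathrm{KL}(\Sigma_2\|\hat\Sigma)\ge-\tfrac12\log\det(I-T^2)\ge\tfrac12\|T\|_F^2\ge c\psi_n.$$

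So an estimate with KL error below $c\psi_n/2$ identifies the hypothesis, and Fano's inequality proves (6).

By [27, Theorem 1.1], the total variation distance between the two laws is at least $\frac1{100}\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$. This is at least $c\min\{1,\sqrt{\psi_n}\}$. The triangle inequality and Fano's inequality give the last claim. $\blacksquare$

### C. Proof of Theorem 4

Fix $f_0\in C_c^\infty(\Omega)$ equal to one on a fixed ball, and place $M\asymp N$ small balls inside that ball. Let $\epsilon=c_1\min\{1,\sqrt{N/n}\}$. For $\sigma$ in a packing of $\{\pm1\}^M$, define

$$g_\sigma=\frac\epsilon{\sqrt M}\sum_a\sigma_av_a,\qquad\mathcal E_\sigma(f,f')=\mathcal E_0\big((1+g_\sigma)f,(1+g_\sigma)f'\big).$$

Then $\|g_\sigma\|_s\le C\epsilon$ and $\sup|g_\sigma|\le C\epsilon h^s$. Since $H^s$ is an algebra, $\mathcal E_\sigma$ satisfies (A2). It inherits (A3) from $\mathcal E_0$, and it is local when $s$ is an integer. By (1), its precision matrix is

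$$\Theta_\sigma=(I+D_\sigma)\Theta_0(I+D_\sigma),\qquad D_\sigma=\mathrm{diag}(g_\sigma(x_j)).$$

*Divergences.* Interpolation by disjoint bumps gives $\|\Theta_0\|\le Ch^{-2\nu}$. Sobolev embedding gives $\mathrm{tr}\,\Sigma_0\le CN$. Therefore

$$\|\Theta_0^{1/2}D_\sigma\Sigma_0^{1/2}\|_F\le Ch^{-\nu}\,\epsilon h^s\sqrt N\le C\epsilon.$$

So $\Sigma_0^{1/2}\Theta_\sigma\Sigma_0^{1/2}$ is within $C\epsilon$ of $I$ in Frobenius norm. The $n$-sample divergences from the Matérn law are at most $Cn\epsilon^2\le Cc_1^2N$.

*Separation.* Write $|y|_0^2=y^\top\Theta_0y$, so that $|y|_0\le Ch^{-s}\max_j|y_j|$. Let $f=f_0|_X$. For $\sigma\ne\sigma'$, put

$$y=(D_\sigma-D_{\sigma'})f=(g_\sigma-g_{\sigma'})|_X.$$

By (1), $|y|_0$ is the norm of $\Pi(g_\sigma-g_{\sigma'})$. Hence (21) gives $|y|_0\asymp\epsilon$. Also $|D_\sigma y|_0\le C\epsilon^2h^s$ and $|(I+D_\sigma)f|_0\le C$, and likewise for $\sigma'$. For $N$ above a constant,

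$$\begin{aligned}y^\top(\Theta_\sigma-\Theta_{\sigma'})f&=|y|_0^2+(D_\sigma y)^\top\Theta_0(I+D_\sigma)f-(D_{\sigma'}y)^\top\Theta_0(I+D_{\sigma'})f\\&\ge|y|_0^2-C\epsilon^2h^s\ \ge\ c\epsilon\,|y|_0|f|_0.\end{aligned}$$

Thus the matrices $\Sigma_0^{1/2}\Theta_\sigma\Sigma_0^{1/2}$ are $c\epsilon$-separated in operator norm. They are close to $I$, so their inverses are also $c\epsilon$-separated. Fano's inequality completes the proof. $\blacksquare$
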